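\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb}

\def\Re{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Structured Low-Rank Matrix Factorization:\\ Global Optimality from a Single Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Regularizing the factors of a matrix is a flexible way to model structure in data, at the price of a non-convex objective. Haeffele and Vidal showed that, for a convex loss that is differentiable in the product and a positively homogeneous regularizer, any local minimum with a zero column pair is a global minimum. Their proof extracts three optimality conditions from three kinds of perturbation and assembles them into a subgradient certificate for a convex relaxation. In this paper we prove the full theorem with one perturbation, one application of the definition of convexity, and one derivative. These produce a single inequality, and its average over the columns of any competing factorization is the theorem. The proof needs no lemmas, duality or subgradients, and the non-smooth unfactorized variable requires no separate treatment.
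\end{abstract}
}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\label{sec:introduction}

Many models explain a data matrix $Y\in\Re^{D\times N}$ as a sum of simple components, $Y\approx UV^T=\sum_i U_iV_i^T$, where $U_i$ and $V_i$ are the columns of $U$ and $V$. Principal component analysis, non-negative matrix factorization and sparse dictionary learning all have this form, and they differ in what they ask of the components. Haeffele and Vidal \cite{HV} treat such models together by charging a cost $\theta(U_i,V_i)$ for each component. They study the pair of problems
\begin{align}
\label{eq:intro_fact}
\textbf{Factorized Problem:}&\quad \min_{U,V,Q}\ \ell(Y,UV^T,Q)+\lambda\sum_{i=1}^r\theta(U_i,V_i),\\
\label{eq:intro_convex}
\textbf{Convex Problem:}&\quad \min_{X,Q}\ \ell(Y,X,Q)+\lambda\,\Omega_\theta(X).
\end{align}
Here $\ell$ is a convex loss, $Q$ collects variables that are not factorized (such as sparse outliers), and $\Omega_\theta(X)$ is the infimal cost of a factorization of $X$. Their main theorem \cite[Theorem~1]{HV} says that a local minimum of \eqref{eq:intro_fact} with one unused component solves both problems.

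Here we give a shorter and more elementary proof. The difficulty is that a competitor $X=UV^T$ may have many columns, say $s$, while the local minimum has room for only one more. The straight line toward $X$ is therefore unavailable. We move instead toward a rank-1 matrix $sU_jV_j^T$ and regard this as a move toward $X$ with an error $sU_jV_j^T-X$. Convexity separates the error from the competitor's loss, and to first order the error enters linearly. Since the $s$ errors sum to zero, averaging over $j$ removes them. Table~\ref{table:compare} compares the ingredients of this argument with those of the earlier one, which we review next.

\begin{table}[ht]
\caption{Ingredients of the proofs. (The middle column is the shortened variant described in \S\ref{sec:certificates}.)}
\label{table:compare}
\centering
\begin{tabular}{l|c|c|c}
\hline
 & Proof in \cite{HV} & Same, duality removed & This paper\\
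\hline
Kinds of perturbation & 3 & 3 & \textbf{1}\\
Passage from blockwise to joint subgradients & Yes & Yes & \textbf{No}\\
Convexity, conjugate and subdifferential of $\Omega_\theta$ & Yes & No & \textbf{No}\\
Dual criterion for optimal factorizations & Yes & No & \textbf{No}\\
\hline
\end{tabular}
\end{table}

\section{Mathematical Background \& Prior Work}
\label{sec:prior}

The principle that spare capacity in a factorization makes local minima global appears in the work of Burer and Monteiro on semidefinite programs \cite{BM} and of Bach, Mairal and Ponce on sparse factorizations \cite{BMP}. Regularizers such as $\Omega_\theta$ were analyzed as gauge functions by Bach \cite{Bach}. Two lines of work are closest to ours.

\subsection{Global Optimality via Certificates}
\label{sec:certificates}

Given a local minimum $(\tilde U,\tilde V,\tilde Q)$ with a zero column pair, let $\tilde X=\tilde U\tilde V^T$ and $W=-\frac1\lambda\nabla_X\ell(Y,\tilde X,\tilde Q)$. The proof in \cite{HV} varies $Q$ alone, rescales the factors up and down, and fills the zero column. These three perturbations give, respectively,
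\begin{equation}
\label{eq:certificate}
0\in\partial_Q\ell(Y,\tilde X,\tilde Q),\qquad
\langle W,\tilde X\rangle=\sum_{i=1}^r\theta(\tilde U_i,\tilde V_i),\qquad
u^TWv\le\theta(u,v)\ \ \forall(u,v).
\end{equation}
A separate result \cite[Proposition~2]{HV} shows that $\Omega_\theta$ is convex, computes its subdifferential through the Fenchel conjugate, and gives a criterion for optimal factorizations. It turns \eqref{eq:certificate} into a certificate for \eqref{eq:intro_convex}. The same framework is used for positively homogeneous mappings \cite{HV15}, separable dictionaries \cite{SHVC} and generalization bounds \cite{THAV}. For a squared loss and a particular regularizer, McRae, Romberg and Davenport \cite{MRD} obtain similar conditions from an explicit dual problem.

This route can be shortened. Much as in the proof of \cite[Proposition~4]{HV}, one can substitute \eqref{eq:certificate} directly into the subgradient inequality for $\ell$ and avoid the conjugate of $\Omega_\theta$. This is the simplest proof we can extract from the earlier work. It still uses all three kinds of perturbation. It also needs the fact that a gradient in $X$ and a subgradient in $Q$ together form a \emph{joint} subgradient. That fact is true and is used without proof in \cite{HV}, but it does require an argument, because blockwise optimality does not imply joint optimality for general non-smooth convex functions (see, e.g., \cite{Tseng}). Our proof uses neither \eqref{eq:certificate} nor this fact.

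\subsection{Greedy Steps and Averaging over Atoms}

Shrinking the current point while mixing in one atom is the step of the Frank--Wolfe method \cite{FW} and of the greedy approximation schemes of Jones \cite{Jones}, Barron \cite{Barron} and Zhang \cite{Zhang}. Averaging over the atoms of a competitor is a standard way to analyze such steps, and it goes back to Maurey's sampling argument \cite{Pisier}. We borrow both ideas, and we take from \cite{HV15,HV} the device of placing $\sqrt\epsilon\,(u,v)$ in the zero column. Our contribution is to combine them through the splitting \eqref{eq:split} below, which moves all variables at once but leaves a derivative to be taken in $X$ only. We are not aware of an earlier proof of the theorem along these lines.

\section{Structured Matrix Factorization Problem}

We work in the setting of \cite{HV}, beginning with its two definitions.

\begin{definition}
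\label{def:theta}
A \textit{\textbf{rank-1 regularizer}} is a map $\theta:\Re^D\times\Re^N\to[0,\infty]$ such that
\begin{enumerate}
\item $\theta(\alpha u,\alpha v)=\alpha^2\theta(u,v)$ for all $\alpha>0$ and all $(u,v)$;
\item $\theta(0,0)=0$;
\item $\theta(u_n,v_n)\to\infty$ whenever $\|u_nv_n^T\|\to\infty$.
\end{enumerate}
For factors with any finite number $s\ge1$ of columns, we write $\Theta(U,V)\equiv\sum_{j=1}^s\theta(U_j,V_j)$.
\end{definition}

\begin{definition}
\label{def:omega}
The \textit{\textbf{matrix factorization regularizer}} is $\Omega_\theta(X)\equiv\inf\{\Theta(U,V):UV^T=X\}$, where the number of columns is unrestricted. A factorization of $X$ is \textit{\textbf{optimal}} if it attains this infimum.
\end{definition}

Since $Y$ is fixed, we drop it from the notation. The objectives in \eqref{eq:intro_fact} and \eqref{eq:intro_convex} become
\begin{equation}
f(U,V,Q)\equiv\ell(UV^T,Q)+\lambda\Theta(U,V),\qquad
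F(X,Q)\equiv\ell(X,Q)+\lambda\Omega_\theta(X).
\end{equation}
The variable $Q$ ranges over a Euclidean space, and $\ell$ may take the value $+\infty$ in order to encode constraints on $Q$. As usual for extended-valued functions, and as is implicit in \cite{HV}, a local minimum is understood to have a finite objective value, and differentiability is required where $\ell$ is finite. We write $\langle A,B\rangle=\mathrm{Tr}(A^TB)$ and $[r]=\{1,\dots,r\}$.

\section{Theoretical Analysis}

We first state and prove the theorem, using nothing beyond the definitions above. The two subsections that follow are commentary and play no part in the proof.

\subsection{Local Minima with a Zero Column Are Global}

\begin{theorem}[Haeffele and Vidal]
\label{thm:main}
Let $\ell(X,Q)$ be jointly convex and differentiable w.r.t.\ $X$, let $\theta$ be a rank-1 regularizer, and let $\lambda>0$. Suppose $(\tilde U,\tilde V,\tilde Q)$ is a local minimum of $f$ over factors with $r$ columns, and $(\tilde U_i,\tilde V_i)=(0,0)$ for some $i\in[r]$. Then, with $\tilde X=\tilde U\tilde V^T$,
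\begin{enumerate}
\item $(\tilde U,\tilde V,\tilde Q)$ is a global minimum of $f$, even among factors with any number of columns;
\item $(\tilde X,\tilde Q)$ is a global minimum of $F$;
\item $\tilde U\tilde V^T$ is an optimal factorization of $\tilde X$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Reorder the columns so that $i=r$, and let $\tilde f=f(\tilde U,\tilde V,\tilde Q)$ and $G=\nabla_X\ell(\tilde X,\tilde Q)$. Fix any $X,Q,u,v$ with $\ell(X,Q)$ and $\theta(u,v)$ finite. For $\epsilon>0$ set
\begin{equation*}
U_\epsilon=\frac{[\tilde U_1,\dots,\tilde U_{r-1},\sqrt\epsilon\,u]}{\sqrt{1+\epsilon}},\qquad
V_\epsilon=\frac{[\tilde V_1,\dots,\tilde V_{r-1},\sqrt\epsilon\,v]}{\sqrt{1+\epsilon}},\qquad
Q_\epsilon=\frac{\tilde Q+\epsilon Q}{1+\epsilon}.
\end{equation*}
This point tends to $(\tilde U,\tilde V,\tilde Q)$ as $\epsilon\searrow0$. Since $U_\epsilon V_\epsilon^T=(\tilde X+\epsilon uv^T)/(1+\epsilon)$, we can write
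\begin{equation}
\label{eq:split}
(U_\epsilon V_\epsilon^T,\,Q_\epsilon)
=\frac{1}{1+\epsilon}\big(\tilde X+\epsilon(uv^T-X),\ \tilde Q\big)
+\frac{\epsilon}{1+\epsilon}\,(X,Q).
\end{equation}
For small $\epsilon$, local minimality, followed by convexity of $\ell$ and homogeneity of $\theta$, therefore gives
\begin{align*}
(1+\epsilon)\tilde f
&\le(1+\epsilon)f(U_\epsilon,V_\epsilon,Q_\epsilon)\\
&\le\ell\big(\tilde X+\epsilon(uv^T-X),\tilde Q\big)+\epsilon\,\ell(X,Q)
+\lambda\Theta(\tilde U,\tilde V)+\epsilon\lambda\theta(u,v).
\end{align*}
Subtract $\tilde f=\ell(\tilde X,\tilde Q)+\lambda\Theta(\tilde U,\tilde V)$, divide by $\epsilon$, and let $\epsilon\searrow0$ to obtain
\begin{equation}
\label{eq:key}
\tilde f\le\ell(X,Q)+\lambda\theta(u,v)+\langle G,\,uv^T-X\rangle.
\end{equation}

Now take any $(U,V,Q)$ with $f(U,V,Q)<\infty$, where $U$ and $V$ have $s$ columns. Apply \eqref{eq:key} with $X=UV^T$ and $(u,v)=\sqrt s\,(U_j,V_j)$, and average over $j\in[s]$. The average of $uv^T$ is $X$ and the average of $\theta(u,v)$ is $\Theta(U,V)$. Hence $\tilde f\le f(U,V,Q)$, which is claim~1.

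Taking the infimum over the factorizations of $X$ gives $\tilde f\le F(X,Q)$ for all $(X,Q)$, while $F(\tilde X,\tilde Q)\le\tilde f$ by Definition~\ref{def:omega}. This proves claim~2 and shows that $F(\tilde X,\tilde Q)=\tilde f$. Cancelling $\ell(\tilde X,\tilde Q)$ leaves $\Omega_\theta(\tilde X)=\Theta(\tilde U,\tilde V)$, which is claim~3.
\end{IEEEproof}

\subsection{Recovering the Polar Condition}

The conditions \eqref{eq:certificate} are useful in their own right, and the last one leads to the polar problem studied in \cite{HV}. Although the proof above bypasses them, they can be read off afterwards without any further perturbation.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, the conditions \eqref{eq:certificate} hold.
\end{corollary}

\begin{IEEEproof}
By claim~1, $\tilde Q$ minimizes $\ell(\tilde X,\cdot)$, which is the first condition. Let $c(u,v)=\theta(u,v)-u^TWv$, where $W=-G/\lambda$. At $(X,Q)=(\tilde X,\tilde Q)$, inequality \eqref{eq:key} reads
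\begin{equation*}
\sum_{i=1}^r c(\tilde U_i,\tilde V_i)\le c(u,v)\qquad\forall(u,v).
\end{equation*}
Thus $c$ is positively homogeneous and bounded below, so $c\ge0$. This is the third condition. Taking $(u,v)=(0,0)$ now shows that the sum on the left vanishes, which is the second.
\end{IEEEproof}

\subsection{Role of the Assumptions}

The proof of Theorem~\ref{thm:main} does not use the growth condition in Definition~\ref{def:theta}, any continuity of $\theta$, or the convexity of $\Omega_\theta$. All it uses about the map $(u,v)\mapsto uv^T$ is that it is positively homogeneous of the same degree as $\theta$. With $p$-th roots in place of square roots, it therefore also covers the tensor and network models of \cite{HV15}, in which the elemental mapping and the regularizer share a degree $p>0$.

Differentiability is needed only in $X$ and only at the point $(\tilde X,\tilde Q)$. It makes the last term of \eqref{eq:key} linear, so that this term averages to zero, and it cannot be dropped. As a concrete example, take $D=N=2$, $r=1$, no variable $Q$, $\theta(u,v)=\frac12(\|u\|_2^2+\|v\|_2^2)$, and let $\ell(X)$ be the spectral norm of $I-X$. Every $uv^T$ has a non-trivial kernel, so $\ell(uv^T)\ge1$ and $(0,0)$ minimizes $f$ over one-column factors. Yet $F(I)\le2\lambda<1=F(0)$ whenever $\lambda<\frac12$.

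\section{Conclusions}

We have proved all three conclusions of the Haeffele--Vidal theorem under its original hypotheses. A single perturbation of the local minimum yields inequality \eqref{eq:key}, and averaging that inequality compares the local minimum with every other factorization. Optimality for the convex problem and the associated certificate then follow as consequences.

\begin{thebibliography}{99}

\bibitem{HV}
B.~D. Haeffele and R.~Vidal, ``Structured low-rank matrix factorization: Global optimality, algorithms, and applications,'' arXiv:1708.07850, 2017. Statement numbers refer to this version.

\bibitem{BM}
S.~Burer and R.~D.~C. Monteiro, ``Local minima and convergence in low-rank semidefinite programming,'' \emph{Mathematical Programming}, vol.~103, pp.~427--444, 2005.

\bibitem{BMP}
F.~Bach, J.~Mairal, and J.~Ponce, ``Convex sparse matrix factorizations,'' arXiv:0812.1869, 2008.

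\bibitem{Bach}
F.~Bach, ``Convex relaxations of structured matrix factorizations,'' arXiv:1309.3117, 2013.

\bibitem{HV15}
B.~D. Haeffele and R.~Vidal, ``Global optimality in tensor factorization, deep learning, and beyond,'' arXiv:1506.07540, 2015.

\bibitem{SHVC}
E.~Schwab, B.~D. Haeffele, R.~Vidal, and N.~Charon, ``Global optimality in separable dictionary learning with applications to the analysis of diffusion MRI,'' arXiv:1807.05595, 2018.

\bibitem{THAV}
U.~K.~R. Tadipatri, B.~D. Haeffele, J.~Agterberg, and R.~Vidal, ``A convex relaxation approach to generalization analysis for parallel positively homogeneous networks,'' in \emph{AISTATS}, 2025; arXiv:2411.02767.

\bibitem{MRD}
A.~D. McRae, J.~Romberg, and M.~A. Davenport, ``Optimal convex lifted sparse phase retrieval and PCA with an atomic matrix norm regularizer,'' arXiv:2111.04652, 2021.

\bibitem{Tseng}
P.~Tseng, ``Convergence of a block coordinate descent method for nondifferentiable minimization,'' \emph{Journal of Optimization Theory and Applications}, vol.~109, pp.~475--494, 2001.

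\bibitem{FW}
M.~Frank and P.~Wolfe, ``An algorithm for quadratic programming,'' \emph{Naval Research Logistics Quarterly}, vol.~3, pp.~95--110, 1956.

\bibitem{Jones}
L.~K. Jones, ``A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training,'' \emph{Annals of Statistics}, vol.~20, pp.~608--613, 1992.

\bibitem{Barron}
A.~R. Barron, ``Universal approximation bounds for superpositions of a sigmoidal function,'' \emph{IEEE Transactions on Information Theory}, vol.~39, pp.~930--945, 1993.

\bibitem{Zhang}
T.~Zhang, ``A general greedy approximation algorithm with applications,'' in \emph{Advances in Neural Information Processing Systems 14}, 2001, pp.~1065--1072.

\bibitem{Pisier}
G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de B.~Maurey,'' in \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, exp.~5, \'Ecole Polytechnique, 1981.

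\end{thebibliography}

\end{document}
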